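# A Short Proof of the Basic Tree Theorem for Posi-modular Systems with π-Monotone Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(V,f,r)$ be a system on a finite set $V$, where $f$ is posi-modular, $r$ is a modulotone function that is $\pi$-monotone for a permutation $\pi$ of $V$, and $f(\emptyset)\ge r(\emptyset)$. Ishii and Makino proved that its minimal deficient sets have a basic tree in which $\pi$ increases from each child to its parent. We give a short proof of this theorem from the definitions. The parent of every vertex is specified by a formula, and one application of the posi-modular inequality verifies that the resulting tree is basic. The same argument shows that, for fixed $f$ and $\pi$, a single such tree serves all these functions $r$.

## 1. Introduction

Let $V$ be a finite set, and let $f,r:2^V\to\mathbb R$ be a posi-modular function and a modulotone function, respectively, with $f(\emptyset)\ge r(\emptyset)$. The *transversal problem* is

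$$
\begin{array}{ll}
\text{Minimize} & |R|\\
\text{subject to} & f(X)\ge r(X)\ \text{ for all } X\subseteq V-R,\\
& R\subseteq V.
\end{array}\tag{1}
$$

Sakashita et al. [5] proposed it as a common setting for the source location and external network problems in undirected graphs. They proved that the minimal sets $X$ with $f(X)<r(X)$ are all subtrees of one tree on $V$, called a basic tree, and they solved (1) by processing this tree from its leaves. For the source location problem, Tamura et al. [6] had earlier given a greedy algorithm that just scans the vertices in order of demand; see also Arata et al. [1].

Ishii and Makino [3] explained the relation between these two algorithms. Their main theorem [3, Theorem 3.2] says that if $r$ is $\pi$-monotone, then the basic tree can be chosen so that $\pi$ increases toward the root. Scanning $V$ in the order $\pi$ then amounts to removing leaves one at a time.

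Their proof takes a basic tree from [5] and repairs it step by step, measuring progress by a potential function. Each step divides the minimal deficient sets through a vertex into six classes and distinguishes three cases, the last of which has further subcases. The argument also uses two lemmas and a claim. This description refers to the technical report [3], which contains the only earlier proof we have seen. We have not been able to consult its journal version.

In this paper we define the tree directly:

> Among the minimal deficient sets that contain $v$ and some larger element, take one whose largest element is smallest. That element is the parent of $v$. If there is no such set, attach $v$ to the root.

This needs no initial tree, so the theorem of [5] is not used. The exchanges, the potential function and the case analysis also disappear, as do Lemma 3.5 and Claim 3.6 of [3]. What remains is one fact about two sets, Lemma 3.3 below. It is a reformulation of [3, Lemma 3.4], and we prove it in full by the usual posi-modular uncrossing, as used in [1, 5]. Checking connectivity one parent at a time is also standard: it is how a join tree is obtained from the running intersection property [2]. Our contribution is the parent rule, which turns the fact about two sets into the whole theorem.

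Section 2 fixes the definitions, and Section 3 gives the proof. Section 4 observes that the tree need not depend on $r$, and Section 5 concludes.

## 2. Preliminaries

Let $V$ be a set of $n\ge1$ elements. A tree $T$ with vertex set $V$ is a *basic tree* for a family $\mathcal E\subseteq 2^V$ if every member of $\mathcal E$ induces a connected subgraph of $T$. A family that has a basic tree is a *tree hypergraph*.

### 2.1 Posi-modular Systems

A function $f:2^V\to\mathbb R$ is *posi-modular* if

$$
f(X)+f(Y)\ge f(X-Y)+f(Y-X)\qquad\text{for all }X,Y\subseteq V. \tag{2}
$$

A function $r:2^V\to\mathbb R$ is *modulotone* if every nonempty $X\subseteq V$ has an element $v$ such that $r(Y)\ge r(X)$ whenever $v\in Y\subseteq X$.

A set $X$ is *deficient* if $f(X)<r(X)$. We write $\mathcal W(f,r)$ for the family of inclusionwise minimal deficient sets. As in [3], we assume $f(\emptyset)\ge r(\emptyset)$ throughout, so deficient sets are nonempty. A set $R$ is feasible for (1) exactly when it meets every member of $\mathcal W(f,r)$.

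### 2.2 π-Monotonicity

Let $\pi:V\to\{1,\dots,n\}$ be a permutation. A modulotone function $r$ is *$\pi$-monotone* if there is a function $p:V\times2^V\to\mathbb R$ such that

$$
r(X)=\max\{p(v,U)\mid U\subseteq V,\ v\in X\subseteq V-U\}\qquad\text{for all nonempty }X\subseteq V, \tag{3}
$$

$$
p(u,U)\ge p(v,U)\qquad\text{whenever }\pi(u)\ge\pi(v)\text{ and }U\subseteq V-\{u,v\}. \tag{4}
$$

The definition in [3, Subsection 3.2] also asks for the converse of the implication (4). We do not need it, so every function that is $\pi$-monotone there is covered here.

From now on we identify each element $v$ with $\pi(v)$. Thus $V=\{1,\dots,n\}$, and $\max X$ is the element of $X$ with the largest $\pi$-value.

## 3. Basic Trees under π-Monotonicity

**Theorem 3.1** (Ishii and Makino [3, Theorem 3.2]). *Let $f$ be posi-modular and let $r$ be a $\pi$-monotone modulotone function. Then $\mathcal W(f,r)$ has a rooted basic tree such that*

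$$
\pi(u)\le\pi(v)\quad\text{whenever $u$ is a child of $v$.} \tag{5}
$$

Its algorithmic counterpart is the following.

**Corollary 3.2** ([3, Corollary 3.3]). *Under the same assumptions, Problem (1) is solved by the following procedure. Start with $R:=V$, and for $v=1,\dots,n$ delete $v$ from $R$ if $R-\{v\}$ is feasible.*

Both rest on one lemma, in which $f$ and $r$ are as in the theorem.

**Lemma 3.3.** *If $X,Y\in\mathcal W(f,r)$ satisfy $X\cap Y\ne\emptyset$ and $\max X\le\max Y$, then $\max X\in Y$.*

*Proof.* Every $W\in\mathcal W(f,r)$ satisfies

$$
f(Z)>f(W)\qquad\text{whenever }\max W\in Z\subsetneq W. \tag{6}
$$

Indeed, let $(v,U)$ attain the maximum in (3) for $W$, so that $v\in W\subseteq V-U$. Then

$$
f(Z)\ \ge\ r(Z)\ \ge\ p(\max W,U)\ \ge\ p(v,U)\ =\ r(W)\ >\ f(W).
$$

The four inequalities follow, in order, from the minimality of $W$, from (3), from (4), and from the deficiency of $W$.

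Suppose that $\max X\notin Y$. Then $\max X<\max Y$, so $\max Y\notin X$. Since $X\cap Y\neq\emptyset$, we have $\max X\in X-Y\subsetneq X$ and $\max Y\in Y-X\subsetneq Y$. Now (6) gives $f(X-Y)+f(Y-X)>f(X)+f(Y)$, contrary to (2). ∎

*Proof of Theorem 3.1.* Give each $v<n$ the parent

$$
a(v)=\min\{\max X\mid X\in\mathcal W(f,r),\ v\in X,\ v<\max X\}, \tag{7}
$$

where $a(v)=n$ if there is no such $X$. Since $a(v)>v$, this defines a tree on $V$ that is rooted at $n$ and satisfies (5).

Let $Y\in\mathcal W(f,r)$ and $v\in Y-\{\max Y\}$. Then $Y$ is one of the sets in (7). Hence $a(v)=\max X\le\max Y$ for some $X\in\mathcal W(f,r)$ containing $v$, and Lemma 3.3 gives $a(v)\in Y$. Thus, following parents from any element of $Y$, we stay in $Y$ until we reach $\max Y$. So $Y$ induces a connected subgraph. ∎

The theorem also holds when $\pi$ has ties, as the demands in the source location problem may. Suppose that (3) and (4) hold for an arbitrary map $\pi:V\to\mathbb R$. Sort $V$ by $\pi$, breaking ties in any way, to obtain a permutation $\pi'$. Since $\pi'(u)\ge\pi'(v)$ implies $\pi(u)\ge\pi(v)$, the function $r$ is $\pi'$-monotone, and the tree for $\pi'$ satisfies (5) for $\pi$.

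For completeness we prove the corollary, following the packing argument at the end of [3, Section 3].

*Proof of Corollary 3.2.* The current set is always feasible, and hence so is the output $R$. For each $v\in R$, the deletion of $v$ was refused, so some $W_v\in\mathcal W(f,r)$ met the current set in $v$ alone. At that moment the current set contained $R$ and all elements larger than $v$. Therefore $W_v\cap R=\{v\}$ and $\max W_v=v$.

For $u<v$ in $R$ we have $\max W_u=u\notin W_v$, so $W_u\cap W_v=\emptyset$ by Lemma 3.3. Every feasible set meets each of these $|R|$ disjoint sets, and thus $R$ is optimal. ∎

## 4. A Tree Independent of the Requirement

For $v\in W$, the set $W$ is called *$v$-solid* if $f(Z)>f(W)$ whenever $v\in Z\subsetneq W$. Sakashita et al. [5] showed that the solid sets of a posi-modular function form a tree hypergraph; see also [4, Section 1]. Their basic tree can therefore be chosen independently of $r$. The proof above shows that this remains possible under the constraint (5).

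**Proposition 4.1.** *For every posi-modular function $f$ and every permutation $\pi$, there is one rooted tree satisfying (5) that is a basic tree for $\mathcal W(f,r)$ for all $\pi$-monotone modulotone functions $r$ with $r(\emptyset)\le f(\emptyset)$.*

*Proof.* Let $\mathcal S$ be the family of all nonempty sets $W$ that satisfy (6), that is, those that are $(\max W)$-solid. This family depends only on $f$ and $\pi$. It contains every $\mathcal W(f,r)$ in question, by the first part of the proof of Lemma 3.3. The second part of that proof uses only (2) and (6), so the lemma holds for all $X,Y\in\mathcal S$. The proof of Theorem 3.1, with $\mathcal S$ in place of $\mathcal W(f,r)$, now gives a basic tree for $\mathcal S$ that satisfies (5). ∎

## 5. Concluding Remarks

We have derived the theorem of Ishii and Makino from the parent rule (7) and one uncrossing step. The proof uses (2) only when $X\cap Y$, $X-Y$ and $Y-X$ are all nonempty, so posi-modularity on such pairs is enough.

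Formula (7) ranges over a family that may be exponentially large, and we make no claim that it can be evaluated in polynomial time. The greedy procedure never evaluates it and needs only $n$ feasibility tests.
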